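# When Generative Collapse Does Imply Discriminative Collapse: A Sharp High-Dimensional Threshold for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

A symmetric binary Gaussian mixture that is refitted indefinitely on its own labelled samples degenerates, yet it can still classify. Recent work bounds the excess risk of regularized linear discriminant analysis after collapse by $O(d\kappa^2/\Delta^2)$. Here $d$ is the dimension, $\kappa$ is the condition number of the true covariance, and $\Delta$ is the Mahalanobis signal-to-noise ratio. We determine how far this can be improved in high dimension by any classifier computed from the collapsed model. Let each generation use $n\ge d+1$ samples, and send first the number of generations, then $d$, and then $\kappa$ to infinity. For $\Delta=\lambda\sqrt\kappa/\log\kappa$, the minimax risk converges to

$$\Phi\left(-\frac{\sqrt3}{\pi}\,\lambda\right),$$

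however $n$ grows. Below the scale $\sqrt\kappa/\log\kappa$, every classifier is therefore at chance level in the worst case, even when the Bayes risk tends to zero. The limit is attained by an explicit linear classifier that uses the ordered eigenvectors of the collapsed covariance. The lower bound survives the addition of $o(d)$ fresh real samples, whereas $\epsilon d$ such samples remove the dependence on $\kappa$.

## 1 Introduction

Generative models are increasingly trained on the output of their predecessors. When nothing else is added, the fitted distribution can degenerate, which is known as *model collapse* (Shumailov et al., 2024).

Anonymous (2026) separated this *generative collapse* from *discriminative collapse*, the failure of a classifier built from the fitted model. For the symmetric binary Gaussian mixture, they showed that the first can occur without the second. The fitted covariance vanishes, but regularized linear discriminant analysis (LDA) keeps an expected risk below $1/2$. Their Theorem 4.2 bounds its excess risk by $O(d\kappa^2/\Delta^2)$, which is informative when $\Delta\gg\kappa\sqrt d$.

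The appearance of $\kappa$ calls for an explanation. The Bayes risk and the training recursion are both unchanged by a linear change of coordinates, so $\kappa$ could be an artefact of the regularizer. That regularizer also discards the collapsed covariance, which is small but still has eigenvectors. We therefore ask what signal strength is needed when the whole collapsed model may be used in any way.

Our results take the number of generations, and then the dimension, to infinity. They hold for any sample size $n\ge d+1$ and all large $\kappa$. Put

$$\Delta_{\rm eff}:=\frac{\sqrt3}{\pi}\cdot\frac{\Delta\log\kappa}{\sqrt\kappa}.\tag{1.1}$$

- **Discriminative collapse can be unavoidable.** In Section 4.1 we construct mixtures on which every classifier has average risk at least $\Phi(-(1+o_\kappa(1))\Delta_{\rm eff})$. This holds even if the true parameter is known up to a rotation.
- **The bound is attained, including its constant.** In Section 4.2 we give a linear classifier with worst-case risk at most $\Phi(-(1-o_\kappa(1))\Delta_{\rm eff})$. The guarantee needs $\Delta\ge\sqrt\kappa\,e^{-\sqrt{\log\kappa}/4}$, which covers the whole transition.
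- **Repair takes a linear amount of real data.** In Section 4.3 we show that $o(d)$ real samples leave the lower bound intact. With $\epsilon d$ samples, the collapsed model yields a risk that does not depend on the covariance.

### 1.1 Related work

**Gaussian model collapse.** Covariance collapse was established by Shumailov et al. (2024), Alemohammad et al. (2024) and Bertrand et al. (2024). Suresh et al. (2024) study its rate, and Turgeman & Tirer (2026) give a sharp criterion for avoiding it with real data. These works concern the fitted distribution. The closest work to ours is Anonymous (2026), whose model and terminology we adopt. Their bound concerns one classifier and holds in every finite dimension. Ours concern all classifiers and are asymptotic in the dimension.

**High-dimensional discriminant analysis.** Bickel & Levina (2004) used the Kantorovich inequality to measure the cost of ignoring correlations. In our normalization, their argument gives the true mean direction a worst-case risk of $\Phi(-2\Delta\sqrt\kappa/(1+\kappa))$. Compared with this rule, the collapsed covariance is worth a factor of order $\log\kappa$ in signal strength. Dobriban & Wager (2018) and Wang & Jiang (2017) compute limiting risks of ridge-regularized LDA trained on real data. We have not found the threshold (1.1) in this literature.

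**Techniques.** The triangular reduction of isotropic matrix products is classical (Newman, 1986). Proposition 3.3 belongs to the boundary theory of random walks on groups (Furstenberg, 1963; Raugi, 1977), and we prove the version we need directly. The lower bound uses the information inequality of Russo & Zou (2016) and the zero-bias transform of Goldstein & Reinert (1997). Dereziński et al. (2020) approximate the mean of a single random projection under a stable-rank condition. We need nested pairs of projections, without that condition. Our classifier is a sum of minimum-norm interpolators, related to the bagged ensembles of Wu & Sun (2023).

## 2 Problem formulation

Under $\mathbb P_{(\mu,\Sigma)}$, the label $Y$ is uniform on $\{\pm1\}$ and $X\mid Y\sim\mathcal N_d(Y\mu,\Sigma)$. The true parameter $(\mu_\star,\Sigma_\star)$ lies in

$$\mathcal P_d(\Delta,\kappa):=\left\{(\mu,\Sigma):\ \Sigma\succ0,\ \ \mu^\top\Sigma^{-1}\mu=\Delta^2,\ \ \lambda_{\max}(\Sigma)\le\kappa\lambda_{\min}(\Sigma)\right\}.$$

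We write $L:=\log\kappa$, and $\Phi$ for the standard normal distribution function.

### 2.1 The discard workflow

Start from $(\hat\mu_0,\hat\Sigma_0)=(\mu_\star,\Sigma_\star)$. Generation $t+1$ draws $n\ge d+1$ labelled samples from $\mathbb P_{(\hat\mu_t,\hat\Sigma_t)}$ and fits them by maximum likelihood. Thus $\hat\mu_{t+1}$ and $\hat\Sigma_{t+1}$ are the empirical mean and covariance of the Gaussian vectors $Y_iX_i$. Given the past they are independent, with the normal and Wishart laws

$$\hat\mu_{t+1}\sim\mathcal N_d(\hat\mu_t,\hat\Sigma_t/n),\qquad n\hat\Sigma_{t+1}\sim\mathbb W_d(n-1,\hat\Sigma_t).\tag{2.1}$$

### 2.2 Decoders and minimax risk

The risk of a classifier is $\mathcal R(f):=\mathbb P_{(\mu_\star,\Sigma_\star)}\{f(X)\ne Y\}$. For $f_w(x)=\operatorname{sign}(w^\top x)$ it equals $\Phi(-w^\top\mu_\star/\sqrt{w^\top\Sigma_\star w})$. The Bayes risk is $\Phi(-\Delta)$.

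**Definition 2.1.** A *decoder* is a sequence of measurable rules $(f_T)$, where $f_T$ is a classifier computed from $(\hat\mu_T,\hat\Sigma_T)$. It may be nonlinear and may depend on $d,n,T,\Delta,\kappa$. The *minimax risk after collapse* is

$$\mathcal R^*_{d,n}(\Delta,\kappa):=\inf_{(f_T)}\ \sup_{\mathcal P_d(\Delta,\kappa)}\ \limsup_{T\to\infty}\ \mathbb E\,\mathcal R(f_T).$$

A constant classifier shows that $\mathcal R^*_{d,n}\le1/2$.

## 3 What the collapsed model retains

### 3.1 A triangular form of the dynamics

Let $B_1,B_2,\dots$ be i.i.d. upper triangular matrices with positive diagonal and independent entries

$$nB(k,k)^2\sim\chi^2_{n-k},\qquad B(k,j)\sim\mathcal N(0,1/n)\quad(j>k).$$

Let $\xi_t\sim\mathcal N_d(0,I/n)$ and let $O$ be Haar orthogonal, all independent. Put $U_T:=B_1\cdots B_T$ and $\Xi_T:=\sum_{t=1}^TU_{t-1}\xi_t$.

**Proposition 3.1.** *For every $T$,*

$$(\hat\mu_T,\hat\Sigma_T)\overset d=\left(\mu_\star+\Sigma_\star^{1/2}O\,\Xi_T,\ \ \Sigma_\star^{1/2}OU_TU_T^\top O^\top\Sigma_\star^{1/2}\right).$$

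Since $\mathbb E\|U_t\|_F^2=d(1-1/n)^t$, the martingale $\Xi_T$ converges almost surely and in $L^2$ to a vector $\Xi$. We write $\Xi(k)$ for its coordinates, $\Xi(\ge k)$ for the subvector starting at $k$, and $\mathsf h$ for differential entropy.

**Proposition 3.2 (The terminal error).** *For every $n\ge d+1$:*

*(i) $\|\Xi(\ge k)\|^2\overset d=\mathfrak r_k\,\chi^2_{d-k+1}$ with independent factors, where $\mathbb E\mathfrak r_k=1/k$ and, for $k\ge2$, $\operatorname{Var}\mathfrak r_k\le2/k^3$.*

*(ii) The coordinates of $\Xi$ are centered and uncorrelated, with variances $\gamma_k:=\frac{d+1}{k(k+1)}$.*

*(iii) $\mathsf h(\Xi)\ge\frac12\sum_k\log(2\pi e\gamma_k)-\log(d+1)$.*

Although $\Xi$ has heavy tails, part (iii) places it within $\log(d+1)$ of a Gaussian vector in relative entropy.

### 3.2 The limiting experiment

Write $\Sigma_\star^{1/2}O=QR$, with $Q$ orthogonal and $R$ upper triangular with positive diagonal, and set $\hat\mu_\infty:=\mu_\star+QR\,\Xi$. Let $P_j$ be the orthogonal projector onto the last $j$ columns of $Q$. Let $\Pi_{T,j}$ be the orthogonal projector onto the eigenvectors of $\hat\Sigma_T$ with the $j$ smallest eigenvalues.

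**Proposition 3.3.** *As $T\to\infty$:*

*(i) $(\hat\mu_T,\Pi_{T,1},\dots,\Pi_{T,d})\Rightarrow(\hat\mu_\infty,P_1,\dots,P_d)$.*

*(ii) Let $U'_T$ be an independent copy of $U_T$. The total variation distance between the laws of $(\hat\mu_T,\hat\Sigma_T)$ and $(\hat\mu_\infty,QU'_TU_T'^\top Q^\top)$ tends to zero.*

So a late generation is asymptotically no more informative than the pair $(Q,\hat\mu_\infty)$. The three propositions are proved in Appendix A.

## 4 When does generative collapse force discriminative collapse?

Throughout, $n=n(d)\ge d+1$ is an arbitrary sequence, and $C$ and $\kappa_0$ are absolute constants.

### 4.1 A lower bound for every decoder

**Theorem 4.1.** *For every $\kappa\ge\kappa_0$ and $\Delta>0$,*

$$\liminf_{d\to\infty}\mathcal R^*_{d,n}(\Delta,\kappa)\ \ge\ \Phi\left(-\left(1+\frac C{\sqrt{\log\kappa}}\right)\Delta_{\rm eff}\right).$$

The hard mixtures spread the signal over all scales of the spectrum. Let $r=\lceil L^2\rceil$, $\tau=L/r$ and $\ell_i=i\tau$ for $0\le i\le r$. Put $\varphi_i=1/(1+\ell_i)$ for $i<r$ and $\varphi_r=0$. Define

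$$\omega_0=1,\qquad\omega_i=\varphi_{i-1}-\varphi_i\quad(i\ge1),\qquad b_i=\Delta\left(\frac{\omega_i}{\sum_j\omega_je^{\ell_j}}\right)^{1/2}.\tag{4.1}$$

For a uniformly random orthonormal frame $v_0,\dots,v_r$, take

$$\mu_\star=\sum_ib_iv_i,\qquad\Sigma_\star=I-\sum_i(1-e^{-\ell_i})v_iv_i^\top.\tag{4.2}$$

This pair lies in $\mathcal P_d(\Delta,\kappa)$.

The idea of the proof is as follows. Index the $k$-th column of $Q$ by $\log\frac k{d-k}$. On this axis the squared coordinates of $v_i$ follow a logistic density centered at $\ell_i$. Neighbouring directions overlap, and the decoder sees only their sum $\mu_\star$. It would like to give more weight to the low-variance directions, but each change of weight along the axis admits noise. The cost is governed by the logistic variance $\pi^2/3$. Appendix B.1 gives the proof.

### 4.2 A decoder that attains the bound

Let $K:=e^{\sqrt L}$ and $\mathcal J:=\{j\in\mathbb N:\ Kd/\kappa\le j\le d/K\}$. Define

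$$\hat w_T:=\sum_{j\in\mathcal J}\frac1j\cdot\frac{\Pi_{T,j}\hat\mu_T}{\|\Pi_{T,j}\hat\mu_T\|^2}.\tag{4.3}$$

The $j$-th vector in this sum is the shortest $w$ that satisfies $w^\top\hat\mu_T=1$ and is orthogonal to the leading $d-j$ eigenvectors. The rule uses $\kappa$, but not $\Delta$, $n$, $T$ or the scale of $\Sigma_\star$.

**Theorem 4.2.** *For every $\kappa\ge\kappa_0$ and $\Delta\ge\sqrt\kappa\,e^{-\sqrt{\log\kappa}/4}$,*

$$\limsup_{d\to\infty}\ \sup_{\mathcal P_d(\Delta,\kappa)}\ \lim_{T\to\infty}\mathbb E\,\mathcal R(f_{\hat w_T})\ \le\ \Phi\left(-\left(1-\frac C{\sqrt{\log\kappa}}\right)\Delta_{\rm eff}\right).$$

The proof is in Appendix B.2, where $\pi^2/3$ arises as $2\sum_ii^{-2}$. The two theorems together give the threshold.

**Corollary 4.1.** *Fix $\lambda>0$ and let $\Delta=\lambda\sqrt\kappa/\log\kappa$. Then*

$$\lim_{\kappa\to\infty}\liminf_{d\to\infty}\mathcal R^*_{d,n}(\Delta,\kappa)=\lim_{\kappa\to\infty}\limsup_{d\to\infty}\mathcal R^*_{d,n}(\Delta,\kappa)=\Phi\left(-\frac{\sqrt3}\pi\lambda\right).$$

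*Both limits equal $1/2$ if $\Delta\log\kappa/\sqrt\kappa\to0$, and both equal $0$ if this ratio tends to infinity.*

By contrast, LDA with a fixed regularizer has limiting risk tending to $1/2$ as $d\to\infty$, for every fixed $\Delta$ and $\kappa$. Its limiting direction is $\hat\mu_\infty\overset d=\mu_\star+\sqrt{\mathfrak r_1}\,\Sigma_\star^{1/2}\zeta$, where $\zeta$ is standard normal and $\mathfrak r_1$ has a positive weak limit (Anonymous, 2026, Lemma D.1 and Theorems E.1–E.2). After scaling to $\|\Sigma_\star\|_{\rm op}=1$, the signal $\mu_\star^\top\hat\mu_\infty$ stays bounded in probability while $\hat\mu_\infty^\top\Sigma_\star\hat\mu_\infty$ diverges.

### 4.3 Does fresh real data help?

**Theorem 4.3.** *Suppose the decoder also receives $N$ independent labelled samples from $\mathbb P_{(\mu_\star,\Sigma_\star)}$.*

*(i) If $N=o(d)$, the bound of Theorem 4.1 still holds.*

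*(ii) If $N=\lceil\epsilon d\rceil$ with $\epsilon\in(0,1)$ fixed, there is a decoder whose limiting expected risk as $T\to\infty$ depends on the true parameter only through $\Delta$. As $d\to\infty$, this risk tends to*

$$\Phi\left(-\frac{\epsilon\Delta^2}{2\sqrt{1+\epsilon\Delta^2}}\right).$$

Part (i) is proved together with Theorem 4.1, and part (ii) in Appendix B.3.

## 5 Discussion

In high dimension, the condition number is an information-theoretic obstruction to classification after collapse. A better decoder lowers the sufficient signal strength from order $\kappa\sqrt d$ to order $\sqrt\kappa/\log\kappa$, and no decoder can lower it further. Drawing more synthetic samples per generation does not move this threshold.

The order of limits matters. We do not determine the minimax risk when $d$ is comparable to $\kappa$ or smaller, and our bounds match only to leading order as $\kappa\to\infty$. The decoder (4.3) also assumes that the eigenvectors of a nearly singular matrix are available exactly. Rounding the final model cannot help, so the lower bound does not depend on this assumption.

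## A Omitted details and proofs for Section 3

In the appendices we write $(\mu,\Sigma)$ for $(\mu_\star,\Sigma_\star)$.

### A.1 Proof of Proposition 3.1

Let $A=OB$. Bartlett's decomposition gives $nA^\top A\sim\mathbb W_d(n-1,I)$. The law of $A$ is invariant under left multiplication by orthogonal matrices, so it is determined by the law of $A^\top A$. Hence $AO'\overset d=A$ for each fixed orthogonal $O'$. The matrix $AA^\top$ is conjugation invariant in law and has the spectrum of $A^\top A$, so it has the same law as $A^\top A$.

Let $A_t$ be independent copies of $A$, and put $a_t(z)=A_tz+\xi_t$ and $\bar a_t(z)=B_tz+\xi_t$. By (2.1), the image of $\mathcal N(0,I)$ under $\mu+\Sigma^{1/2}(a_1\circ\cdots\circ a_T)$ has mean and covariance distributed as $(\hat\mu_T,\hat\Sigma_T)$. For fixed orthogonal $O'$ we have $a_1\circ O'\overset d=O\circ\bar a_1$. Induction on $T$ gives

$$a_1\circ\cdots\circ a_T\overset d=O\circ\bar a_1\circ\cdots\circ\bar a_T,$$

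and the right side is the map $z\mapsto O(U_Tz+\Xi_T)$. ∎

### A.2 Proof of Proposition 3.2

**(i)** Let $B'$ be the block of $B$ with indices at least $k$. Then $nB'^\top B'\sim\mathbb W_{d-k+1}(n-k,I)$. So $\|B'x\|^2\overset d=\alpha\|x\|^2$, where $n\alpha\sim\chi^2_{n-k}$.

The law of $\|\xi(\ge k)+y\|$ depends only on $\|y\|$. Therefore, if $x$ is independent of $(B,\xi)$ and $\|x\|^2\overset d=\mathfrak r\chi^2_{d-k+1}$, then

$$\|\xi(\ge k)+B'x\|^2\overset d=(1/n+\alpha\mathfrak r)\,\chi^2_{d-k+1}.$$

Iterating gives the claimed law with $\mathfrak r_k=\frac1n\sum_{t\ge0}\alpha_1\cdots\alpha_t$, which has mean $1/k$. For $k\ge2$ we have $\mathbb E\alpha^2\le1-k/n$ and $\operatorname{Var}\alpha\le2/n$. Thus $\mathfrak r_k\in L^2$, and the variance bound follows from

$$\operatorname{Var}\mathfrak r_k=\mathbb E\alpha^2\operatorname{Var}\mathfrak r_k+k^{-2}\operatorname{Var}\alpha.$$

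**(ii)** Let $\Xi^{(t)}$ be the copy of $\Xi$ built from steps $t+1,t+2,\dots$, so that $\Xi^{(t-1)}=\xi_t+B_t\Xi^{(t)}$. Let $\mathcal G_k$ be generated by all $B_t(k,k)$ and by all rows of $(B_t,\xi_t)$ with index larger than $k$. Each $\Xi^{(t)}(>k)$ is $\mathcal G_k$-measurable.

Iterating row $k$ of the recursion shows that, given $\mathcal G_k$, the variable $\Xi(k)$ is centered Gaussian with variance

$$\mathfrak v_k=\frac1n\sum_{t\ge1}\left(1+\|\Xi^{(t)}(>k)\|^2\right)\prod_{s<t}B_s(k,k)^2.$$

So the coordinates are centered and uncorrelated. Their variances follow by differencing $\mathbb E\|\Xi(\ge k)\|^2=(d+1)/k-1$.

**(iii)** The geometric mean $\mathsf G(Z)=\exp\mathbb E\log Z$ is multiplicative and superadditive on positive random variables, with no independence assumption. The digamma bound $\psi(x)>\log(x-\frac12)$ gives $\mathsf G(\chi^2_m)\ge m-1$. Summing geometric series, we obtain in turn

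$$\mathsf G(\mathfrak r_k)\ge\frac1{k+1},\qquad\mathsf G\left(1+\|\Xi(>k)\|^2\right)\ge\frac{d+1}{k+2},\qquad\mathsf G(\mathfrak v_k)\ge\frac{d+1}{(k+1)(k+2)}=\frac{k\gamma_k}{k+2}.$$

The chain rule gives

$$\mathsf h(\Xi)\ge\sum_k\mathsf h(\Xi(k)\mid\mathcal G_k)=\frac12\sum_k\log\left(2\pi e\,\mathsf G(\mathfrak v_k)\right).$$

Finally, $\prod_{k\le d}\frac k{k+2}\ge(d+1)^{-2}$. ∎

### A.3 Proof of Proposition 3.3

Write $B_t=\delta_t\nu_t$ and $U_T=D_TM_T$, with $\delta_t,D_T$ diagonal and $\nu_t,M_T$ unipotent upper triangular. Since $\mathbb E\log B(k,k)$ is strictly decreasing in $k$, the strong law gives

$$D_T(k,k)/D_T(j,j)\to0\quad\text{exponentially fast for }j<k.\tag{A.1}$$

Moreover,

$$M_T=\prod_{t=1}^T(\delta_{t+1}\cdots\delta_T)^{-1}\nu_t(\delta_{t+1}\cdots\delta_T).$$

Reverse the order of the i.i.d. steps. By (A.1) and $\mathbb E\log^+\|\nu_1\|<\infty$, the distances of these factors from $I$ then form an almost surely summable sequence. Hence $M_T$ is bounded in probability. So is $M_T^{-1}$, because $\det M_T=1$.

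**(i)** Use the representation in Proposition 3.1, and let $m=d-j\geq1$. The $m$-th largest singular value of $RD_TM_T$ is at least

$$\frac{\min_{k\le m}D_T(k,k)}{\|R^{-1}\|\,\|M_T^{-1}\|}.$$

Its last $j$ rows have operator norm at most $\|R\|\|M_T\|\max_{k>m}D_T(k,k)$. For a unit vector $u$ in the range of $P_j$, (A.1) therefore gives

$$\|(I-\Pi_{T,j})u\|^2\le u^\top\hat\Sigma_Tu/\lambda_m(\hat\Sigma_T)\to0$$

in probability. The two projectors have equal rank, so $\Pi_{T,j}\to P_j$. Also $\Xi_T\to\Xi$.

**(ii)** Write $\approx$ when the total variation distance between two laws tends to zero. We first show that

$$R_0U_T\approx U_T\quad\text{for every fixed upper triangular }R_0\text{ with positive diagonal}.\tag{A.2}$$

Suppose $R_0$ is unipotent. Then $R_0U_T=U_{T-1}\varepsilon_TB_T$, where

$$\varepsilon_T=M_{T-1}^{-1}\left(D_{T-1}^{-1}R_0D_{T-1}\right)M_{T-1}\to I$$

in probability by (A.1). The matrix $B_T$ is independent of $U_{T-1}$ and has a density on the triangular matrices. Its law is therefore continuous in total variation under left multiplication, which gives (A.2).

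For general $R_0$, the logarithms of the diagonal entries of $U_s$ are independent random walks with absolutely continuous, square-integrable steps. By the central limit theorem in total variation, a fixed shift changes their law by $o_s(1)$. So $R_0U_s$ can be coupled with a copy $\tilde U_s$ of $U_s$ so that their diagonals agree with probability $1-o_s(1)$. On this event $R_0U_s=\tilde U_s\nu$ with $\nu$ unipotent. Apply the unipotent case to the remaining $T-s$ factors, and then let $s\to\infty$. This proves (A.2).

Given all the $B_t$, the vector $\Xi_s$ is centered Gaussian with covariance $\frac1n\sum_{t<s}U_tU_t^\top$. This converges to a positive definite limit. Hence, as $s\to\infty$, we have $\Xi_s\approx\Xi$, and $(\Xi_T,U_T)\approx(\Xi_s,U_T)$ uniformly in $T\ge s$.

For fixed $s$, condition on the first $s$ steps and apply (A.2). As $T\to\infty$,

$$(\Xi_s,R_0U_T)\approx(\Xi_s,U'_{T-s})\approx(\Xi_s,U'_T).$$

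Thus $(\Xi_T,R_0U_T)\approx(\Xi,U'_T)$. Take $R_0=R$ and integrate over $O$. ∎

## B Omitted details and proofs for Section 4

Here $\kappa$ and $\Delta$ are fixed. Unless stated otherwise, asymptotic notation refers to $d\to\infty$, with constants that may depend on $\kappa$ and $\Delta$ but not on $n$.

### B.1 Proof of Theorems 4.1 and 4.3(i)

Use the prior (4.2), and allow the decoder $N=o(d)$ real samples. Put

$$q=r+1,\qquad V=(v_0,\dots,v_r),\qquad S=\operatorname{diag}(e^{\ell_i}),\qquad A=I-S^{-1}.$$

Then $\mu=Vb$ and $\Sigma=I-VAV^\top$.

By Proposition 3.3(ii) and the reverse Fatou lemma, the minimax risk is at least the Bayes risk given $Q$, $\hat\mu_\infty$ and the real samples. Let $W=Q^\top V$. Multiplying $V$ and $O$ on the left by the same orthogonal matrix preserves their joint law, rotates $Q$, and fixes $(W,R)$. So $Q$ is independent of $(W,R,\Xi)$, and we may work in its coordinates. The decoder then observes

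$$\hat\nu=Wb+R\,\Xi,$$

while the test point and the real samples have law $\mathbb P_{(Wb,\,I-WAW^\top)}$.

**Step 1: a Gaussian approximation of $W$.** The frame $\Theta=O^\top V$ is uniform. We have $R^\top R=I-\Theta A\Theta^\top$ and $R^\top W=\Theta S^{-1/2}$, so $R$ and $W$ are functions of $\Theta$.

Let $\theta_k,w_k\in\mathbb R^q$ be the rows of $\Theta$ and $W$, and let $\Gamma_k=\sum_{i<k}\theta_i\theta_i^\top$. Apply Gram–Schmidt to the columns of $\Sigma^{1/2}O$. Using the identity $F^\top(I-FAF^\top)^{-1}=(I-F^\top FA)^{-1}F^\top$ for the first $k-1$ rows $F$ of $\Theta$, we get

$$R(k,k)^2=1-\theta_k^\top A(I-\Gamma_kA)^{-1}\theta_k,\qquad R(k,k)\,w_k=S^{-1/2}(I-\Gamma_kA)^{-1}\theta_k.\tag{B.1}$$

Here $\|\Gamma_kA\|\le1-1/\kappa$.

Realize $\Theta=Z(Z^\top Z)^{-1/2}$, where $Z$ is independent of $\Xi$ and has i.i.d. rows $z_k\sim\mathcal N_q(0,I/d)$. In probability,

$$Z^\top Z\to I,\qquad\max_k\|\theta_k\|\to0,\qquad\max_k\|\Gamma_k-(k/d)I\|\to0.$$

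Define

$$c_i(x)=\frac{e^{\ell_i}}{(x+e^{\ell_i}(1-x))^2},\qquad\mathsf C(x)=\operatorname{diag}(c_i(x))\preceq\kappa I,$$

and let $\tilde W$ have rows $\mathsf C(k/d)^{1/2}z_k$. By (B.1), $w_k=(\mathsf C(k/d)^{1/2}+o_P(1))z_k$ uniformly in $k$. Since $\|W\|_F^2=q$ and $\|\tilde W\|_F$ has bounded fourth moment,

$$\mathbb E\|W-\tilde W\|_F^2\to0.\tag{B.2}$$

**Step 2: the remaining information is $o(d)$.** Put $\bar\mu=\tilde Wb$ and $e=(W-\tilde W)b$. We give the decoder more than it had, namely the data $\mathcal D$ consisting of $\bar\mu$, the vector $y:=\hat\nu-\bar\mu=e+R\Xi$, and the real samples.

The matrix $R$ is upper triangular with $RR^\top\preceq I$, and $\gamma_k$ is decreasing. So Proposition 3.2(ii) gives $\mathbb Ey(k)^2\le\gamma_k+\mathbb Ee(k)^2$. Also $\gamma_k\ge1/d$ and $\det R=(\det S)^{-1/2}$. The Gaussian maximum entropy bound, Proposition 3.2(iii) and (B.2) now bound the mutual information:

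$$\mathsf I(Z;y)=\mathsf h(y)-\mathsf h(\Xi)-\log\det R\le\frac d2\,\mathbb E\|e\|^2+\log(d+1)+\frac{qL}2=o(d).$$

Given $Z$, the real samples are independent of each other and of $y$. Each adds at most its relative entropy from $\mathbb P_{(0,I)}$, which is at most $(\Delta^2+qL)/2$.

Let $\bar W=\mathbb E[\tilde W\mid\bar\mu]$. Its $k$-th row is $\bar\mu(k)\,\mathsf Cb/(b^\top\mathsf Cb)$ with $\mathsf C=\mathsf C(k/d)$, so $\bar Wb=\bar\mu$. The residual $H=\tilde W-\bar W$ is independent of $\bar\mu$, and both are functions of $Z$. Therefore

$$\mathsf I(H;\mathcal D)\le\mathsf I(Z;y)+N(\Delta^2+qL)/2=o(d).$$

The rows of $H$ are independent centered Gaussian vectors with covariance at most $\kappa I/d$. So $\mathbb E\exp(\frac d{4\kappa}\|H^\top u\|^2)\le2^{q/2}$ for each fixed unit vector $u$. By the Donsker–Varadhan inequality, every random unit vector $u$ that is conditionally independent of $H$ given $\mathcal D$ satisfies

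$$\mathbb E\|H^\top u\|^2\le\frac{4\kappa}d\left(\mathsf I(H;\mathcal D)+\frac q2\log2\right)\to0.\tag{B.3}$$

Let $W'$ be a fresh draw from the law of $W$ given $\mathcal D$. Apply (B.3) to the columns of $W'$ and to the normalized columns of $\bar W$. With (B.2), this shows that $(W-\bar W)^\top W'$ and $(W-\bar W)^\top\bar W$ tend to zero in probability. By symmetry, so does $(W'-\bar W)^\top\bar W$. The law of large numbers for $\bar W^\top\bar W$ then gives

$$W^\top W',\ \ W^\top\bar W,\ \ \bar W^\top\bar W\ \xrightarrow{P}\ \Omega:=\int_0^1\frac{\mathsf C(x)bb^\top\mathsf C(x)}{b^\top\mathsf C(x)b}\,dx.\tag{B.4}$$

In particular $\|\Omega\|\le1$.

**Step 3: the posterior predictive law.** Work on the $\mathcal D$-measurable event $\mathcal E=\{\|\bar W\|_{\rm op}^2\le1+1/\kappa\}$, whose probability tends to one. For $F\in\{W,W',\bar W\}$ we have $\|FAF^\top\|\le1-\kappa^{-2}$. Let $\Lambda_F$ be the density of $\mathcal N(0,I-FAF^\top)$ with respect to $\mathcal N(0,I)$. A Gaussian integral gives

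$$\langle\Lambda_F,\Lambda_{F'}\rangle_{L^2(\mathcal N(0,I))}=\Psi(F^\top F'),\qquad\Psi(M):=\det(I_q-AMAM^\top)^{-1/2}.$$

The function $\Psi$ is bounded and continuous on $\{\|A^{1/2}MA^{1/2}\|\le1-\kappa^{-2}\}$. Hence (B.4) implies

$$\mathbb E\,1_{\mathcal E}\left\|\mathbb E[\Lambda_W\mid\mathcal D]-\Lambda_{\bar W}\right\|^2=\mathbb E\,1_{\mathcal E}\left[\Psi(W^\top W')-2\Psi(W^\top\bar W)+\Psi(\bar W^\top\bar W)\right]\to0.$$

Replacing the mean $Wb$ by $\bar\mu$ costs at most $\sqrt\kappa\|e\|$ in total variation. So the law of the labelled test point given $\mathcal D$ is within $o_P(1)$ of $\mathbb P_{(\bar\mu,\,I-\bar WA\bar W^\top)}$ in total variation. The squared signal-to-noise ratio of this mixture converges to

$$J:=b^\top\Omega\vartheta,\qquad\vartheta:=(I-A\Omega)^{-1}b.$$

The Bayes risk given $\mathcal D$ therefore converges to $\Phi(-\sqrt J)$.

**Step 4: bounding $J$.** Since $b=(I-A\Omega)\vartheta$,

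$$J=2b^\top\Omega\vartheta-\vartheta^\top\Omega\vartheta+\vartheta^\top\Omega A\Omega\vartheta.$$

Define a bounded function $a$ on $\mathbb R$ by

$$a\left(\log\frac x{1-x}\right)=\frac{\vartheta^\top\mathsf C(x)b}{b^\top\mathsf C(x)b}.$$

Each $c_i$ is a probability density on $(0,1)$. Under it, $\log\frac x{1-x}$ has the law of $\ell_i+\eta$, where $\eta$ has the standard logistic density $p$. Put $m_i=\mathbb Ea(\ell_i+\eta)$ and $s_i^2=\operatorname{Var}a(\ell_i+\eta)$. Then $(\Omega\vartheta)_i=b_im_i$ and $\vartheta^\top\Omega\vartheta=\sum_ib_i^2(m_i^2+s_i^2)$. By (4.1),

$$J=\frac{\Delta^2}{\sum_j\omega_je^{\ell_j}}\left(2\sum_i\omega_im_i-\mathcal Q\right),\qquad\mathcal Q:=\sum_i\omega_i\left(s_i^2+e^{-\ell_i}m_i^2\right).\tag{B.5}$$

Let $\varsigma^2=\operatorname{Var}\eta=\pi^2/3$, and let $p^*(u)=\varsigma^{-2}\int_u^\infty tp(t)\,dt$ be the zero-bias density of $\eta$. It is at most a constant times $(1+|u|)p(u)$. Put $g_i=\int a(\ell_i+u)p^*(u)\,du$.

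Whenever $\int\psi=0$, Cauchy–Schwarz gives

$$\left|\int a(\ell_i+u)\psi(u)\,du\right|\le s_i\left(\int\psi^2/p\right)^{1/2}.$$

We use this twice.

- With $\psi=p^*-p$, it gives $|m_i-g_i|\le C_1s_i$ for an absolute constant $C_1$.
- With $\psi(u)=p^*(u-\tau)-p^*(u)=\varsigma^{-2}\int_0^\tau(u-t)p(u-t)\,dt$, it gives $|g_{i+1}-g_i|\le\tau e^{\tau/2}s_i/\varsigma$. Here we used Minkowski's inequality and $p(u-t)\le e^tp(u)$.

The weights satisfy $\sum_i\omega_i=2$, $\sum_{j>i}\omega_j=\varphi_i$ and $\omega_i\ge\tau\varphi_i^2$. Also $m_0^2+s_0^2\le\mathcal Q$. Summation by parts and Cauchy–Schwarz yield

$$\begin{aligned}\sum_i\omega_im_i&\le C_1\sum_i\omega_is_i+2g_0+\sum_{i<r}\varphi_i(g_{i+1}-g_i)\\&\le C_2\sqrt{\mathcal Q}+\frac{e^{\tau/2}}\varsigma\sqrt{r\tau}\left(\sum_i\tau\varphi_i^2s_i^2\right)^{1/2}\le\left(\frac{e^{\tau/2}\sqrt L}\varsigma+C_2\right)\sqrt{\mathcal Q},\end{aligned}$$

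with $C_2$ absolute. Insert this in (B.5) and maximize over $\mathcal Q$. Since $\sum_j\omega_je^{\ell_j}\ge\omega_r\kappa\ge\kappa/(1+L)$ and $\tau\le1/L$,

$$\sqrt J\le\Delta\sqrt{\frac{1+L}\kappa}\left(\frac{e^{\tau/2}\sqrt L}\varsigma+C_2\right)\le\left(1+\frac C{\sqrt L}\right)\Delta_{\rm eff}.\qquad∎$$

### B.2 Proof of Theorem 4.2

By scale invariance, assume $I/\kappa\preceq\Sigma\preceq I$, so that $\|\mu\|\le\Delta$. All estimates are uniform over such parameters. By Proposition 3.3(i), the expected risk converges as $T\to\infty$ to that of

$$w=\sum_{j\in\mathcal J}\frac{\hat z_j}j,\qquad\hat z_j=\frac{P_j\hat\mu_\infty}{\|P_j\hat\mu_\infty\|^2}.$$

This vector is almost surely well defined, and it is nonzero because $w^\top\hat\mu_\infty>0$. Define

$$h_j=\mathbb E\|P_j\mu\|^2,\qquad\phi_j=\frac1{h_j},\qquad\sigma_j=\frac{\mathbb E\operatorname{tr}(P_j\Sigma)}j,\qquad t_j=\frac{d-j}{j\sigma_j},\qquad u_j=\frac d{j\sigma_j}.$$

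The sequence $\phi_j$ is nonincreasing, and $1/\kappa\le\sigma_j\le1$. For $j\in\mathcal J$,

$$K\le u_j\le\kappa^2/K,\qquad u_j/2\le t_j\le u_j-1.\tag{B.6}$$

**Lemma B.1 (Nested projections).**

*(i) The variance of $\operatorname{tr}(P_j\Sigma)$ is $O(1)$. The variances of $\|P_j\mu\|^2$ and $\mu^\top P_i\Sigma P_j\mu$ are $O(1/d)$.*

*(ii) The sequence $\sigma_j$ is nondecreasing.*

*(iii) For $2\le i<j\le d$, we have $(j-i)\,\mathbb E[P_i\Sigma P_j]=i\sigma_i\,\mathbb E[P_j-P_i]+O(1)$ in operator norm.*

*(iv) For large $d$ and all $j\in\mathcal J$, we have $\phi_j\le(\kappa+u_j)/\Delta^2$.*

*Proof.* (i) The range of $P_j$ is spanned by the last $j$ columns of $\Sigma^{-1/2}O$, whose singular values are at least one. So $O\mapsto P_j$ is $\sqrt{2\kappa}$-Lipschitz in Frobenius norm. It ignores the signs of the columns, so we may take $O\in SO(d)$. On $SO(d)$ a $1$-Lipschitz function has variance $O(1/d)$ (Meckes, 2019, Chapter 5). The trace is $O(\sqrt d)$-Lipschitz and the other two functions are $O(1)$-Lipschitz.

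(ii) Realize $O$ by Gram–Schmidt from a Gaussian matrix. Then $P_j$ projects onto the orthogonal complement of the first $d-j$ vectors of an i.i.d. $\mathcal N(0,\Sigma)$ sequence. Condition on these vectors and put $\Sigma_j=P_j\Sigma P_j$. With $\zeta$ standard normal in the range of $P_j$,

$$\operatorname{tr}(P_j\Sigma)-\operatorname{tr}(P_{j-1}\Sigma)=\frac{\zeta^\top\Sigma_j^2\zeta}{\zeta^\top\Sigma_j\zeta}\ge\frac{\zeta^\top\Sigma_j\zeta}{\|\zeta\|^2}.$$

Taking expectations gives $j\sigma_j-(j-1)\sigma_{j-1}\ge\sigma_j$.

(iii) Keep this conditioning and work in the range of $P_j$. There $P_i$ projects off the columns $g_l$ of a matrix $G$ with $j-i$ independent $\mathcal N(0,\Sigma_j)$ columns. Let $p_l$ be the columns of $G(G^\top G)^{-1}$. The derivative of $P_i$ with respect to $g_l$ in direction $\delta$ is $-P_i\delta p_l^\top-p_l\delta^\top P_i$.

For fixed $x,x'$, the vector field $(g_l^\top x')P_ix$ is orthogonal to $g_l$. Gaussian integration by parts gives

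$$0=\mathbb E\left[x^\top P_i\Sigma_jx'-(g_l^\top x')\left\{(x^\top p_l)\operatorname{tr}(P_i\Sigma)+x^\top P_i\Sigma p_l\right\}\right].$$

This step is valid because the field is smooth off the span of the other columns, which has codimension $i+1\ge3$. The norm $\|p_l\|$ is the inverse distance to that span, so it is square integrable. Sum over $l$ and use $\sum_lp_lg_l^\top=P_j-P_i$:

$$(j-i)\,\mathbb E[P_i\Sigma P_j]=\mathbb E[\operatorname{tr}(P_i\Sigma)(P_j-P_i)]+\mathbb E[P_i\Sigma(P_j-P_i)].$$

The last term has norm at most one. By (i), replacing the trace by its mean costs $O(1)$.

(iv) Taking $j=d$ in (iii) gives $\mathbb EP_i=(I+t_i\Sigma)^{-1}+O(1/d)$ for $i\in\mathcal J$. Since $I+t_i\Sigma\preceq(\kappa+t_i)\Sigma$, we get $h_i\ge\Delta^2/(\kappa+t_i)-O(1/d)$. Now use (B.6). ∎

**Step 1: the decoder with the true mean.** Let $w^0=\sum_{j\in\mathcal J}\phi_jP_j\mu/j$. By parts (i) and (iii) of the lemma,

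$$w^{0\top}\Sigma w^0=2\sum_{i<j\text{ in }\mathcal J}\frac{\sigma_i(\phi_i-\phi_j)}{j(j-i)}+o_P(1).\tag{B.7}$$

Indeed, the diagonal terms contribute $O(1/d)$ and the errors from (iii) contribute $O(d^{-1}\log d)$. We also have

$$\sum_{i=1}^l\sum_{j>l}\frac1{j(j-i)}=\sum_{\substack{i,k\le l\\i+k>l}}\frac1{ik}=\sum_{i=1}^l\frac1{i^2}<\frac{\pi^2}6.$$

For the second equality, pass from $l-1$ to $l$. The pairs with $\max(i,k)=l$ add $l^{-2}+\frac2l\sum_{i<l}\frac1i$, and the pairs with $i+k=l$ remove $\frac2l\sum_{i<l}\frac1i$.

Let $j_0$ and $j_1$ be the endpoints of $\mathcal J$. In (B.7), write $\phi_i-\phi_j=\sum_{l=i}^{j-1}(\phi_l-\phi_{l+1})$ and use $\sigma_i\le\sigma_l$. This gives

$$w^{0\top}\Sigma w^0\le\frac{\pi^2}3\sum_{l=j_0}^{j_1-1}\sigma_l(\phi_l-\phi_{l+1})+o_P(1).$$

Sum by parts, reading $\sigma_{j_0-1}$ as zero. By part (iv) of the lemma and $d/l\le\kappa/K$, the last sum is at most

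$$\sum_{l\in\mathcal J}(\sigma_l-\sigma_{l-1})\phi_l\le\frac\kappa{\Delta^2}\sum_{l\in\mathcal J}(\sigma_l-\sigma_{l-1})\left(1+\frac1{K\sigma_l}\right)\le\frac\kappa{\Delta^2}\left(1+\frac{1+L}K\right).\tag{B.8}$$

The final inequality uses $\sum_{l>j_0}(\sigma_l-\sigma_{l-1})/\sigma_l\le\log(\sigma_{j_1}/\sigma_{j_0})\le L$.

**Step 2: the error in the fitted mean.** Let $\varepsilon=\hat\mu_\infty-\mu=\Sigma^{1/2}O\Xi$. Only the last $j$ coordinates of $\Xi$ contribute to $P_j\varepsilon$. An independent Haar rotation of the last $j$ columns of $O$ preserves both $P_j$ and the law of $O$. So Proposition 3.2(i) gives

$$(P_j,P_j\varepsilon)\overset d=\left(P_j,\ \sqrt{\mathfrak r_{d-j+1}}\,P_j\Sigma^{1/2}\zeta\right),$$

where $P_j$, $\mathfrak r_{d-j+1}$ and the standard normal vector $\zeta$ are independent. For $j\in\mathcal J$, the variance bounds imply

$$\|P_j\varepsilon\|^2=1/t_j+o_P(1),\qquad\mu^\top P_j\varepsilon=o_P(1).$$

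Hence, up to $o_P(1)$ terms,

$$\mu^\top\hat z_j=\frac{h_j}{h_j+1/t_j}\ge1-\frac{\phi_j}{t_j},\qquad\|\hat z_j-\phi_jP_j\mu\|^2=\frac1{h_j}-\frac1{h_j+1/t_j}\le\frac{\phi_j^2}{t_j}.$$

Part (iv) of the lemma, (B.6) and the assumption $\Delta^2\ge\kappa/\sqrt K$ give

$$\frac{\phi_j}{t_j}\le\frac{4\kappa}{K\Delta^2}\le4K^{-1/2},\qquad\frac{\phi_j}{\sqrt{t_j}}\le\frac{3\kappa}{\sqrt K\Delta^2}\le3K^{-1/4}\frac{\sqrt\kappa}\Delta.$$

The $o_P(1)$ terms may be summed with the weights $1/j$. Their rate is uniform in $j$, and they are all bounded on the event $\|P_{j_0}\hat\mu_\infty\|^2\ge h_{j_0}/2$, whose probability tends to one.

**Step 3: conclusion.** We have $\sum_{j\in\mathcal J}1/j\to L-2\sqrt L$. Combining (B.8) with Step 2 and $\Sigma\preceq I$,

$$\mu^\top w\ge(L-2\sqrt L)(1-4K^{-1/2})-o_P(1),$$

$$\sqrt{w^\top\Sigma w}\le\frac{\sqrt\kappa}\Delta\left\{\frac\pi{\sqrt3}\left(1+\frac{1+L}K\right)^{1/2}+3LK^{-1/4}\right\}+o_P(1).$$

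Since $K=e^{\sqrt L}$, the ratio of these two quantities is at least $(1-C/\sqrt L)\Delta_{\rm eff}-o_P(1)$. The risk is bounded, so the theorem follows. ∎

### B.3 Proof of Theorem 4.3(ii)

Let $j=\lfloor N/2\rfloor$. Project the real samples and the test point onto the range of $\Pi_{T,j}$, and apply unregularized LDA there. By linear invariance, the expected risk given $\Pi_{T,j}$ is a continuous function of the signal-to-noise ratio of the projected mixture.

By Proposition 3.3(i), this ratio converges in law as $T\to\infty$ to $\|\beta\|$, where $\beta$ consists of the last $j$ coordinates of $O^\top\Sigma^{-1/2}\mu$. The law of $\beta$ depends on the parameter only through $\Delta$, and $\|\beta\|^2\to\epsilon\Delta^2/2$ in probability as $d\to\infty$.

The rest is the classical computation for LDA. In whitened coordinates, the sample mean is $\bar x\sim\mathcal N_j(\beta,I/N)$, and the scatter matrix is an independent $\mathbb W_j(N-1,I)$ matrix. Given $\bar x$, the LDA direction is a positive multiple of $\bar x/\|\bar x\|+\varrho$. By block inversion, $-\varrho$ is the coefficient vector of a regression of one Gaussian coordinate on $j-1$ independent ones. So $\varrho$ is isotropic in $\bar x^\perp$, and

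$$\|\varrho\|^2\overset d=\chi^2_{j-1}/\chi^2_{N-j+1}\to1.$$

The inner product of $\beta$ with the normalized LDA direction is therefore

$$\frac{\|\beta\|^2}{\sqrt{2(\|\beta\|^2+1/2)}}+o_P(1)\ \xrightarrow{P}\ \frac{\epsilon\Delta^2}{2\sqrt{1+\epsilon\Delta^2}}.\qquad∎$$
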